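# Run Lengths of the mSSA Change Point Detector via One Gaussian Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

An online change point detector should react quickly to a change and stay silent for a long time otherwise. Alanqary, Alomar and Shah (2021) established this trade-off for a detector that combines multivariate singular spectrum analysis (mSSA) with a cumulative sum (CUSUM) statistic: at threshold $h$, the mean time to a false alarm is $\exp(\Omega(h))$ and the mean detection delay is $O(h)$. We give a short proof of both bounds. Given the training data, the residual energy accumulated over any set of windows of length $L$ is the squared norm of a single Gaussian vector, whose covariance is at most $L\sigma^2 I$. One elementary inequality for this vector gives the false alarm bound when its parameter is positive, and the delay bound when it is negative. Beyond linear algebra, the proof uses only a one-dimensional Gaussian integral, Markov's inequality and a union bound.

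## 1 Introduction

Change point detection (CPD) asks when the mechanism behind a noisy data stream has changed. The classical online method is the CUSUM procedure of Page [2], which assigns a score to each observation and stops once a run of consecutive scores has a large sum. Its analysis is easiest when the scores are independent.

For time series, scores are usually computed from overlapping windows and are therefore dependent. This is the case for the mSSA detector of Alanqary, Alomar and Shah [1]. It learns a subspace from an initial segment of the data, then scores each later window by its squared distance from that subspace. The main result of [1] has two halves: an exponential lower bound on the time to a false alarm, and a linear upper bound on the delay.

In [1], the two halves have separate proofs, of six and five steps, which follow a random matrix estimate. Each proof first studies a single score and then splits the scores into $L$ classes to recover independence. In this work, we treat a whole sum of scores at once. The overlap then enters through a single fact: *each noise variable belongs to at most $L$ windows.*

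**Summary of contributions.**

1. We derive both halves from one exponential moment inequality (Lemma B.1). Table 1 lists what this replaces. No lemma or proposition of [1] is used.
2. Our false alarm bound (Theorem 4.1) has explicit constants that are uniform over all admissible shifts $c$. The proof covers the first $L-1$ test windows, which share noise with the learned subspace. This dependence is not treated in [1].
3. Our delay bound (Theorem 4.2) has no exponential remainder and does not involve the rank or amplitude bounds of the post-change signal.

Table 1: Ingredients of the two proofs.

| Task | Proof in [1] | This proof |
|---|---|---|
| Overlapping windows | Splitting into $L$ independent classes | Covariance at most $L\sigma^2I$ |
| False alarms | Generating function of one score, then an optimization problem | Lemma B.1 with $\theta>0$ |
| Delay | Sub-exponential calculus and Bernstein's inequality | Lemma B.1 with $\theta<0$ |
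| Subspace estimation | Wedin's theorem and a random matrix tail bound | Triangle inequality on an event of positive probability |

**Related work.** Appendix A discusses earlier work and credits the standard ideas that we use.

## 2 Problem Setup

We work in the setting of [1]. The observations are $\mathbf X(t)=\mathbf f(t)+\mathbf e(t)\in\mathbb R^N$ for $t\ge1$. The deterministic signal $\mathbf f$ equals $\mathbf f_0$ before the change point $\tau$, and equals $\mathbf f_1$ from time $\tau$ onward.

Fix a lag $L$ and a training length $T_0$ with $L\le T_0<\tau$. For $t\ge L$, let $X_t$ be the $L\times N$ matrix with rows $\mathbf X(t-L+1),\dots,\mathbf X(t)$, and define $F_t$ from $\mathbf f$ in the same way. Put $M=\lfloor T_0/L\rfloor$. Up to the order of their columns, the stacked Page matrices of the training segment are
$$Z_X=[X_L\ X_{2L}\ \cdots\ X_{ML}],\qquad Z_f=[F_L\ F_{2L}\ \cdots\ F_{ML}].$$

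### 2.1 Time Series Model

We need two features of the spatio-temporal model.

**Property 2.1** (Spatial structure). *For $i\in\{0,1\}$, the coordinates of $\mathbf f_i$ are linear combinations of $R_i$ bounded scalar series. In particular, $\operatorname{rank}F_t\le R_0$ for $t<\tau$.*

**Property 2.2** (Temporal structure). *For $t<\tau$, the columns of $F_t$ lie in the column space $\mathbb L_0$ of $Z_f$, of dimension $k\ge1$. For $t\ge\tau+L-1$, they lie in the post-change subspace $\mathbb L_1$.*

Property 2.2 is the formulation of the testing problem in [1, Section 2.2 and (7)]. The model also has a temporal rank parameter $G_0\ge1$, which enters below only through the number $q$.

### 2.2 Signal Strength

Write $\lambda_j(\cdot)$ for the $j$-th largest singular value, and set
$$\Lambda_0=\sup_{L\le t<\tau}\lambda_1^2(F_t),\qquad \Lambda_1=\inf_{t\ge\tau+L-1}\lambda_1^2(F_t).$$
These are $\lambda_1^{\max,0}$ and $\lambda_1^{\min,1}$ in [1, (6)]. The theorem statements of [1] square them a second time, whereas its proofs do not. We follow the proofs, and treat the printed versions in Appendix C.

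## 3 Algorithm

The detector of [1] takes a shift $c\ge0$ and a threshold $h>0$. As in the theorems of [1], it is run with the true order $k$.

**Step I: Subspace Estimation.** Let $\hat U_0$ contain the $k$ leading left singular vectors of $Z_X$, and let $P=I-\hat U_0\hat U_0^T$.

**Step II: Detection Scores.** For $t>T_0$, put $Q_t=\|PX_t\|_F^2$ and $D(t)=Q_t-c$.

**Step III: CUSUM Test.** Set $y(T_0)=0$ and $y(t)=\max\{y(t-1)+D(t),0\}$. Stop at $\hat\tau=\inf\{t>T_0:y(t)\ge h\}$.

Let $T=\hat\tau-T_0$ and $S_J=\sum_{t\in J}D(t)$. Unrolling the recursion shows that, for real $x\ge0$,
$$T\le x\iff S_J\ge h\ \text{ for some integer interval } J\subset(T_0,T_0+x].\tag{1}$$

## 4 Theoretical Analysis

**Average running length.** The two performance measures are $ARL_0=\mathbb E[T]$ when $\tau=\infty$, and $ARL_1=\mathbb E[T]$ when $\tau=T_0+1$. We write $\mathbb E_*$ and $\mathbb P_*$ for expectation and probability given the training sample $\mathbf X(1),\dots,\mathbf X(T_0)$.

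**Subspace distance and affinity.** For orthonormal bases $U_0$ and $U_1$ of $\mathbb L_0$ and $\mathbb L_1$, define
$$\epsilon=\|PU_0\|_{op},\qquad \delta=\|U_0^TU_1\|_{op}.$$

**Operating assumptions.** We keep the assumptions of [1].

**Assumption 4.1** (Parameter selection). *$L=\lfloor\sqrt{\min(N,T_0)T_0}\rfloor$ and $k\le L\le NM$.*

**Assumption 4.2** (Gaussian noise). *The noise entries are independent $N(0,\sigma^2)$ variables, with $\sigma>0$.*

**Assumption 4.3** (Balanced spectra). *$\lambda_k(Z_f)\ge K\sqrt{NT_0/k}$ for an absolute constant $K>0$.*

Throughout, we use the notation
$$v=L\sigma^2,\qquad a=N(L-k)\sigma^2,\qquad q=\frac{4\sigma\sqrt{R_0G_0}}{K(\min(N,T_0)T_0)^{1/4}},\qquad \mathcal E=\{\epsilon\le q\}.$$

**Main results.** The theorems are numbered as in [1] and proved in Appendix B.

**Theorem 4.1** (Bound on $ARL_0$). *Under Assumptions 4.1–4.3, suppose that $\tau=\infty$ and*
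$$c>a+qR_0\Lambda_0.\tag{2}$$
*Then $ARL_0\ge C_0\exp(C_1h)$ for all $h>0$, where $C_0,C_1>0$ depend only on $\sigma,R_0,G_0,N,L,T_0$.*

**Theorem 4.2** (Bound on $ARL_1$). *Under Assumptions 4.1–4.3, suppose that $\tau=T_0+1$ and*
$$\omega:=a+(1-\delta-q)\Lambda_1-c>0.\tag{3}$$
*Then, for all $h>0$ and every training sample in $\mathcal E$,*
$$\mathbb E_*[T]\le L+\frac{4v(2c+\omega)}{\omega^2}+\frac{2h}{\omega}.\tag{4}$$
*In particular, $ARL_1$ conditioned on $\mathcal E$ obeys this bound. If $c\ne a$, then (4) also holds with $\omega$ replaced by $\omega'=\min(1,q)\,|c-a|$.*

**Theorem 4.3** (Feasibility). *If $\Lambda_1>0$ and $\delta<1-q(1+R_0\Lambda_0/\Lambda_1)$, then some $c$ satisfies both (2) and (3).*

*Interpretation.* The number $a$ is the mean residual energy of pure noise. Conditions (2) and (3) place $c$ between the mean residual energies before and after the change. Bound (4) implies the bound $\tilde C_0+\tilde C_1h+\tilde C_2e^{-\tilde C_3h}$ of [1], and shows that its last term can be dropped. Appendix C compares the parameters on which the constants depend.

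## 5 Limitations

We have not optimized $C_0$. It contains the probability that the training noise is small, and can be far below the prefactor of order $1/L$ displayed inside the proof in [1]. Remark B.1 shows that exponential growth in $h$ nevertheless holds for every training sample in $\mathcal E$. The estimate of $\mathbb P(\mathcal E)$ in [1, Proposition 4.1] is not needed for the three theorems, and we do not reprove it. As in those theorems, the noise is Gaussian and there is at most one change.

# A Related Work

**Subspace Methods and CUSUM Tests.** Moskvina and Zhigljavsky [3] proposed a CPD algorithm based on singular spectrum analysis. Jiao, Chen and Gu [4] obtained finite-sample run length bounds for a subspace CUSUM with independent observations. The closest work is [1], which contains the only earlier proof of these theorems that we know. The detector, the conditions on $c$, and the geometric estimate in Step I of Appendix B.3 come from that paper.

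More recently, Nie and Yue [5] analyzed a different CUSUM on overlapping windows, using Hölder's inequality and the interval representation (1). Their argument assumes sub-Gaussian scores and separate training data, neither of which holds here. Passing from exponential moments to run lengths through (1), as in our Lemma B.2, is a standard technique.

**Gaussian Quadratic Forms and Low-Rank Perturbation.** The Gaussian calculation in Lemma B.1 is of the kind used by Laurent and Massart [6]. For $\theta\ge0$, it also follows from Hsu, Kakade and Zhang [7, Remark 2]. The projection bound in Step I of Appendix B.2 is an elementary case of a known inequality; see Luo, Han and Zhang [8, Theorem 2]. We prove both facts below. Our contribution is to apply the Gaussian calculation to all windows jointly, in a form valid for both signs of $\theta$, so that it yields both theorems.

# B Proofs of Results in Section 4

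## B.1 Definitions and Helper Lemmas

Fix the training sample, and hence $P$. For $t>T_0$, let $\bar X_t=\mathbb E_*[X_t]$ and $m_t=\mathbb E_*[Q_t]$. The matrix $\bar X_t$ is $F_t$ plus whatever training noise lies in the window.

Each of the $N$ columns of $X_t-\bar X_t$ has conditional covariance at most $\sigma^2I$, with equality when $t\ge T_0+L$. Since $\operatorname{tr}P=L-k$,
$$m_t\le a+\|P\bar X_t\|_F^2\quad(t>T_0),\qquad m_t=a+\|PF_t\|_F^2\quad(t\ge T_0+L).\tag{5}$$

**Lemma B.1** (Exponential moment). *For every finite set $J$ of times after $T_0$ and every real $\theta<1/(2v)$,*
$$\log\mathbb E_*\exp\Big(\theta\sum_{t\in J}Q_t\Big)\le\frac{\theta}{1-2\theta v}\sum_{t\in J}m_t.$$

*Proof.* Stack the entries of the matrices $PX_t$, $t\in J$, into one vector $Y$, so that $\|Y\|^2=\sum_{t\in J}Q_t$. Then $Y=\mathbb E_*Y+Az$, where $A$ is a fixed matrix and $z\sim N(0,\sigma^2I)$ lists the distinct post-training noise variables in these windows. Each variable occurs in at most $L$ windows and $P$ is a contraction, so $\|Az\|^2\le L\|z\|^2$ for every $z$. The covariance $\sigma^2AA^T$ therefore has its eigenvalues in $[0,v]$.

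In an orthonormal eigenbasis, $Y$ has independent coordinates. For one such coordinate $\xi\sim N(b,s)$, with $0\le s\le v$, completing the square gives
$$\log\mathbb E_*e^{\theta\xi^2}=\frac{\theta b^2}{1-2\theta s}+\frac12\log\frac1{1-2\theta s}\le\frac{\theta(b^2+s)}{1-2\theta s}\le\frac{\theta\,\mathbb E_*\xi^2}{1-2\theta v}.$$
The first inequality is $\log x\le x-1$. The second holds because $s\mapsto\theta/(1-2\theta s)$ is nondecreasing on $[0,v]$ for either sign of $\theta$. Now sum over the coordinates. $\square$

**Lemma B.2** (Run lengths). *For $\mu>0$ with $\mu\ne c$, put*
$$\theta=\frac{c-\mu}{2v(c+\mu)},\qquad\gamma=\frac{\theta(c-\mu)}2>0.$$

*(a) If $m_t\le\mu<c$ for all $t>T_0$, then $\mathbb E_*T\ge\frac\gamma2e^{\theta h}$.*

*(b) If $m_t\ge\mu>c$ for all $t\ge T_0+L$, then $\mathbb E_*T\le L+(|\theta|h+1)/\gamma$.*

*Proof.* In both cases $\theta m_t\le\theta\mu$ on the stated range of times, and $1-2\theta v=2\mu/(c+\mu)>0$. For an interval $J$ in that range, Lemma B.1 gives
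$$\log\mathbb E_*e^{\theta S_J}\le\theta\Big(\frac{c+\mu}2-c\Big)|J|=-\gamma|J|.$$
By Markov's inequality,
$$\mathbb P_*(\theta S_J\ge\theta h)\le e^{-\theta h-\gamma|J|}.\tag{6}$$

(a) Here $\theta>0$. There are at most $x$ integer intervals of each length in $(T_0,T_0+x]$. By (1) and (6),
$$\mathbb P_*(T\le x)\le xe^{-\theta h}\sum_{j\ge1}e^{-\gamma j}\le\frac{x}{\gamma e^{\theta h}}.$$
Integrating $\mathbb P_*(T>x)$ over $0\le x\le\gamma e^{\theta h}$ gives the claim.

(b) Here $\theta<0$. If $T\ge L+n$ with $n\ge1$, then (1) forces $S_J<h$ for the interval $J$ of $n$ times starting at $T_0+L$. By (6),
$$\mathbb E_*T\le L+\sum_{n\ge1}\mathbb P_*(T\ge L+n)\le L+\int_0^\infty\min\{1,e^{|\theta|h-\gamma x}\}\,dx=L+\frac{|\theta|h+1}{\gamma}.\qquad\square$$

It remains to bound the means $m_t$.

## B.2 Proof of Theorem 4.1

Let $w=(\sum_{t\le T_0}\|\mathbf e(t)\|^2)^{1/2}$ be the norm of the training noise, so that $\|Z_X-Z_f\|_F\le w$.

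**Step I. Estimation error.** Among $k$-dimensional subspaces, the span of $\hat U_0$ leaves the smallest Frobenius residual of $Z_X$. Comparing it with $\mathbb L_0$ gives $\|PZ_X\|_F\le w$, and hence $\|PZ_f\|_F\le2w$.

Since $k\le T_0$, Assumption 4.3 gives $\lambda_k(Z_f)\ge K$. Every unit vector of $\mathbb L_0$ is thus $Z_fz$ for some $z$ with $\|z\|\le1/K$. It follows that
$$\epsilon\le2w/K.\tag{7}$$

**Step II. Upper bound on the means.** Put $H=\sqrt{R_0\Lambda_0}$. By Property 2.1, $\|F_t\|_F\le H$ for all $t\ge L$. Also $H\ge K$, because
$$MH^2\ge\|Z_f\|_F^2\ge k\lambda_k^2(Z_f)\ge K^2NT_0.$$
By Property 2.2 and (7), for all $t>T_0$,
$$\|P\bar X_t\|_F\le\|PF_t\|_F+w\le\epsilon H+w\le3wH/K.$$
On the event $\mathcal G=\{w^2\le qK^2/18\}$, (5) and (2) therefore give
$$m_t\le a+\frac{qH^2}2\le\frac{a+c}2<c\qquad\text{for all }t>T_0.$$

**Step III. Bound on $ARL_0$.** On $\mathcal G$, apply Lemma B.2(a) with $\mu=(a+c)/2$. Since $c-a>qK^2$ and $a\le Nv$,
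$$\theta=\frac{c-a}{2v\,(3(c-a)+4a)}\ge C_1:=\frac{qK^2}{2v\,(3qK^2+4Nv)},\qquad\gamma=\frac{\theta(c-a)}4\ge\frac{qK^2C_1}4.$$
Averaging over the training sample yields
$$ARL_0\ge C_0e^{C_1h},\qquad C_0:=\frac{qK^2C_1}{8}\,\mathbb P(\mathcal G).$$
Finally, $w^2/\sigma^2$ is chi-squared with $NT_0$ degrees of freedom. Hence $\mathbb P(\mathcal G)$ is positive and depends only on the listed parameters. $\square$

## B.3 Proof of Theorem 4.2

**Step I. Lower bound on the means.** The matrix $V=\hat U_0^TU_0$ is square, so
$$\|\hat U_0^T(I-U_0U_0^T)\|_{op}^2=\|I-VV^T\|_{op}=\|I-V^TV\|_{op}=\epsilon^2.$$
Let $r=\delta+q$, and split $x\in\mathbb L_1$ along $\mathbb L_0$ and its orthogonal complement. On $\mathcal E$, this gives
$$\|\hat U_0^Tx\|\le\|U_0^Tx\|+\epsilon\|x\|\le r\|x\|.$$
Hence $\|Px\|^2\ge(1-r^2)_+\|x\|^2$, where $u_+=\max(u,0)$. Applying this to the columns of $F_t$ in (5), we get
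$$m_t\ge a+(1+r)(1-r)_+\Lambda_1\ge c+\omega\qquad(t\ge T_0+L).\tag{8}$$

**Step II. Bound on $ARL_1$.** Apply Lemma B.2(b) with $\mu=c+\omega$. Then $|\theta|/\gamma=2/\omega$ and $1/\gamma=4v(2c+\omega)/\omega^2$, which proves (4).

For the last assertion, use the first inequality in (8). If $c<a$, it gives $m_t-c\ge a-c$. If $c>a$, then (3) says that $(1-r)\Lambda_1>c-a$, so it gives $m_t-c\ge r(c-a)\ge q(c-a)$. In either case we may take $\mu=c+\omega'$. $\square$

## B.4 Proof of Theorem 4.3

The hypothesis rearranges to $qR_0\Lambda_0<(1-\delta-q)\Lambda_1$. Choose $c-a$ strictly between these two numbers. $\square$

This completes the proofs. The remaining material is not used in them.

**Remark B.1** (Every training sample in $\mathcal E$). In the setting of Theorem 4.1, fix a sample in $\mathcal E$. Since $\epsilon^2\le\epsilon\le q$, (5) gives $m_t\le\mu:=a+qR_0\Lambda_0<c$ for $t\ge T_0+L$. The earlier windows contribute at most $B=\sum_{T_0<t<T_0+L}m_t<\infty$ to any sum of means. Thus (6) holds for all intervals after $T_0$, with the extra factor $\kappa=\exp(\theta B/(1-2\theta v))$ on its right side. The proof of Lemma B.2(a) then gives $\mathbb E_*T\ge\gamma e^{\theta h}/(2\kappa)$, where $\kappa$ does not depend on $h$.

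# C Comparison with the Printed Statements

Two details of the statements in [1] need comment. For both, we use the following example. Take $N=1$, $L$ even, $T_0=L^2$, $\mathbf f_0\equiv K$ and $\mathbf f_1(t)=s(-1)^t$ with $s>0$. Choose $\sigma$ small enough that $q<1$. Then $k=1$, $\delta=0$ and $\Lambda_1=s^2L$. By (7), the event $\mathcal G'=\{w\le qK/2\}$ lies in $\mathcal E$. Its probability is positive and independent of $s$ and $h$.

**The extra squares.** Read literally, conditions (14) and (15) of [1] have $\Lambda_i^2$ in place of $\Lambda_i$.

- Theorem 4.1 also holds under this reading. Its proof works for any positive number in place of $q$. Since $\Lambda_0\ge K^2/R_0$, the printed condition implies (2) with $q$ replaced by $qK^2/R_0$.
- Theorem 4.3 is the same rearrangement under either reading.
- In Theorem 4.2, the extra square must be a misprint. In the example, it would permit $c=s^3$ for large $s$, while $\sup_t m_t=O(s^2)$ on $\mathcal G'$. Lemma B.2(a) would then make the delay exponential in $h$.

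**The constants in the delay bound.** The statement in [1] lists the parameters $\sigma,c,N,L,R_1$ and the amplitude bounds of $\mathbf f_1$. The constants derived in [1, (52)] also involve the margin $\omega$.

For $c\ne a$, the version of (4) with $\omega'$ removes this dependence. Indeed, $q\ge4\sigma/(K\sqrt{L+1})$ and $k\in\{1,\dots,L\}$, so $\omega'$ has a positive lower bound that depends only on $\sigma,c,N,L$.

At the single value $c=a$, which (2) excludes, the dependence on $\omega$ cannot be removed. In the example, let $h\to\infty$, put $n=\lfloor h^{3/2}\rfloor$, and take $s=\theta=n^{-1/2}$. On $\mathcal G'$, (5) bounds $\sum_{T_0<t\le T_0+n}(m_t-a)_+$ by a constant $B$ independent of $h$. For every interval $J\subset(T_0,T_0+n]$, Lemma B.1 gives
$$\log\mathbb E_*e^{\theta S_J}\le\frac{2\theta^2van+\theta B}{1-2\theta v}=O(1).$$
By (1), $\mathbb P_*(T\le n)=O(n^2e^{-h/\sqrt n})\to0$. The mean delay given $\mathcal E$ is therefore at least of order $h^{3/2}$, although all the listed parameters can be held fixed.
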